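# Uniswap Liquidity Provision: Black–Scholes Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A liquidity provider on Uniswap v3 earns fees from trades and is exposed to price moves. Bar-On and Mansour showed, with a simplified account of the fees, that enough trading volume guarantees a profit even when prices are adversarial. We determine all guarantees of this kind, with exact fees, for a provider who may adjust liquidity between swaps. A wealth target that does not decrease when trades are added can be met on every price path if and only if it is affordable in expectation in a time-changed Black–Scholes market where only arbitrageurs trade. The equivalence is exact and needs no bound on the size of a swap. We deduce that fees pay the full premium of any concave payoff whose maturity is measured in volume, and we find a formula for the optimal worst-case reward. For a fee tier $\gamma$ and an average logarithmic price change $P$ with $\gamma\ll P\ll1$, growth can be guaranteed exactly when the relative volume per step exceeds $(1+o(1))\frac{\pi}{4}P^2/\gamma$. One re-investment per step cannot reach this threshold, but a bounded number comes arbitrarily close.

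## 1 Introduction

An Automated Market Maker (AMM) lets traders swap two tokens against funds deposited by *liquidity providers* (LPs). The LPs collect a fee on every swap. In return, they sell a token while it rises and buy it while it falls. In Uniswap v3 [2], each LP decides how much liquidity to offer at each price, so the balance between fees and losses depends on the LP's strategy.

Most work on such strategies starts from a stochastic model of the price. Bar-On and Mansour [1] asked what can be guaranteed without one. Let $\gamma$ be the fee tier and $P$ the average absolute change of the log price per time step. They proved that an online learning strategy has a linearly growing reward if the relative trading volume of every step is at least $10P^2/\gamma$. Their model pays either all of a step's fees or none, according to the price at the end of the step, and it ignores gas. They left both issues open.

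Behind their result lies a more general question: *which guarantees, in terms of prices and volume, can an LP achieve against an adversary?*

In this work we answer this question, with exact fees, for an LP who may adjust liquidity between swaps. Let $F$ be any wealth target that does not decrease when extra trades are inserted into the history. We prove that the least capital which secures $F$ on every history is

$$\sup_\tau\ \mathbb E\,F(Z_\tau),$$

where $Z_\tau$ is the history that arbitrageurs generate when the outside price is a geometric Brownian motion and the steps end at stopping times $\tau$ (Theorem 1). Thus an adversary who can use jumps, wash trades and manipulation is no stronger than one who only controls the clock of a Black–Scholes market. No limit is taken in this statement.

The theorem turns questions about worst-case strategies into calculations. First, we find the exact price of any payoff that is due once a given volume has traded (Theorem 2). This confirms, for maturities measured in volume, the conjecture of Angeris et al. [3] that fees can finance the time decay of an option. Second, we compute the optimal reward for the problem of [1], for every horizon (Theorem 3). The critical volume is asymptotically $\frac\pi4P^2/\gamma$, and the optimal growth rate can be attained without knowing the volume or $P$ (Theorem 4).

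Finally, we study how often the LP has to act. With exact fees, an LP who re-invests once per step needs a volume of order $P/\gamma$, as in Uniswap v2 (Theorem 5). In contrast, $O(\varepsilon^{-2})$ re-investments per step come within a factor $1+\varepsilon$ of the critical volume, however many swaps take place (Theorem 6).

### 1.1 Related Work

Fan et al. [4] and Cartea et al. [5] optimize liquidity provision in stochastic price models. Milionis et al. [6,7] quantify the loss to arbitrageurs for diffusive prices, Echenim et al. [8] derive the asymptotics of Uniswap v3 fees, and Duarte et al. [9] infer expected fees from option prices. Angeris et al. [3] identify fee-free AMMs with concave payoffs. They observe that following the Black–Scholes value of a covered call requires new capital as time passes, and conjecture that fees can supply it.

Fukasawa et al. [10,11] prove, without a price model, that impermanent loss can be super-hedged by rebalancing when the outside price is continuous. Our Lemma 1 is a version of their observation that arbitrage trades then occur at the outside price. Our main task is the converse, which is to build a strategy that works on every path.

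Adversarial market making was studied by Abernethy and Kale [12], and adversarial option pricing by DeMarzo et al. [13]. Abernethy et al. [14,15] show that the minimax option price tends to the Black–Scholes price under a variance budget and a vanishing bound on jumps. For continuous paths and frictionless continuous trading, Bick [16] replicates options that expire on a variance clock, and Vovk [17] and Beiglböck et al. [18] reduce pathwise pricing to Brownian motion. These are the closest analogues of Theorems 1 and 2. Our game has finitely many swaps of arbitrary size, and the LP neither borrows nor initiates a trade within a step.

Several tools are borrowed. Characterizing achievable guarantees by an expectation goes back to Cover [19]. Turning a martingale inequality into a strategy is Burkholder's method; see Beiglböck and Nutz [20] and Foster et al. [21]. The exponential laws in Lemma 6 are classical [22], and Ratanov [23] prices options under the assumption that the asset follows a jump telegraph process. Section 6 mixes strategies as in [24], and Section 7 uses a virtual queue as in [25].

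### 1.2 Outline

Section 2 reviews the pool mechanics and Section 3 defines the game. Section 4 proves the main theorem. Section 5 derives explicit strategies and the optimal reward, and Section 6 removes the need to know their parameters. Section 7 treats gas, and Section 8 concludes.

## 2 Uniswap Overview

A pool trades token A against token B, and we measure value in units of B. We write $x$ for the natural logarithm of the spot price of A. Put $h=-\ln(1-\gamma)$, so that $h\approx\gamma$. We assume $0<h\le\frac12$ throughout.

### 2.1 Concentrated Liquidity

Suppose an LP provides liquidity $L(w)$ at log price $w$, and let $m(w)=\frac12L(w)e^{-w/2}$. This locks $\int_x^\infty m(w)\,dw$ units of A and $\int_{-\infty}^xe^wm(w)\,dw$ units of B.

A swap moves the spot from $x$ to some $y$, through all the prices in between. The fee is charged on the incoming token and accumulates outside the locked funds. Including fees, when the spot crosses an interval $dw$

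- upward, the LP gives $m(w)\,dw$ of A and receives $e^{w+h}m(w)\,dw$ of B;
- downward, the LP gives $e^wm(w)\,dw$ of B and receives $e^hm(w)\,dw$ of A.

So the LP sells at $e^{w+h}$ and buys at $e^{w-h}$. Given the price path, the liquidity of other providers plays no role. An outside price offers no arbitrage exactly when it lies in the *band*

$$\mathcal B(x)=[e^{x-h},e^{x+h}].$$

### 2.2 Positions

Say the LP owns $a\ge0$ units of A and $b\ge0$ units of B. For a single swap, it is convenient to describe the liquidity by the amount $\alpha(y)$ of A that the LP will own if the swap ends at $y$. The amount of B is then

$$\beta(y)=b-\int_x^ye^{w+\sigma h}\,d\alpha(w),\qquad\sigma=\operatorname{sgn}(y-x).$$

A *position* is a nonincreasing function $\alpha:\mathbb R\to[0,\infty)$ with $\alpha(x)=a$ and $\beta\ge0$. Integrating by parts gives

$$\alpha(y)e^{y+\sigma h}+\beta(y)=ae^{x+\sigma h}+b+\int_x^y\alpha(w)e^{w+\sigma h}\,dw.\tag{1}$$

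A *held position* is a density $m$ that stays in place over several swaps.

### 2.3 Trading Volume

The relative volume of [1] is the traded amount divided by the value of the pool's virtual reserves. With total liquidity $\mathbb L$, crossing $dw$ trades $\frac12\mathbb Le^{w/2}|dw|$ units of B, net of fees, against virtual reserves worth $2\mathbb Le^{w/2}$. The ratio is $|dw|/4$. We therefore call the total distance $V$ travelled by the log spot price the *volume*, and $u=V/4$ the *relative volume*.

## 3 Online Learning Model

Step $t=1,\dots,T$ opens at a spot price $p_t$, and the LP splits its wealth $M_t$ between the two tokens at that price. The LP then repeatedly posts a position, and the adversary responds in one of two ways:

- it makes a swap, to any point it likes; or
- it closes the step at a price $p_{t+1}$ in the current band, so that $M_{t+1}=ap_{t+1}+b$.

Every step closes after finitely many swaps. We write $V_t=4u_t$ for the volume of step $t$ and $\rho_t=\ln(p_{t+1}/p_t)$ for its price change. The reward of the step is $r_t=\ln(M_{t+1}/M_t)$, and the total reward is $G_T=\sum_tr_t$. Strategies are universally measurable functions of the past. We use the notation $y^\pm=\max\{\pm y,0\}$.

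### 3.1 Assumptions

**Ticks.** We treat the tick grid as arbitrarily fine. A jump of $\alpha$ is a limit order, and the LP decides how it is filled when a swap ends exactly on it. Section 7 uses only densities.

**Gas.** Until Section 7, posting a position is free. As in [1], so is rebalancing between steps.

**Closing Prices.** The closing price represents the outside price, which the pool determines only up to the band. All our guarantees hold in particular when it equals the spot price. If the adversary is required to close at the spot price, it can append one swap of length at most $h$. This multiplies the LP's wealth by at most $e^h$, so our upper bounds on the reward then weaken by at most $h$ per step.

### 3.2 Wealth Targets

The *path* of a step is the sequence $\omega=(x_0,\dots,x_n)$ of its log spot prices, which we also view as a piecewise linear curve. We write $\omega\preceq\omega'$ if the curve $\omega'$ starts at $x_0$ and passes through $x_1,\dots,x_n$ in this order. This relation is transitive. Splitting a swap into two swaps in the same direction gives an *equivalent* path, meaning that $\preceq$ holds both ways.

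A *state* $z$ lists the paths and closing prices so far, including the path of the open step. A *history* is a state in which all $T$ steps are closed. We write $z\preceq z'$ if the two states have the same closing prices and each path of $z$ precedes the corresponding path of $z'$.

A *target* is a Borel function $F\ge0$ of the history. It is *monotone* if $z\preceq z'$ implies $F(z)\le F(z')$. For example, any nonnegative Borel function of $(\rho_t,u_t)_{t\le T}$ that is nondecreasing in each $u_t$ is monotone. We define

$$\operatorname{cost}(F)=\inf\{M_1:\text{some strategy has }M_{T+1}\ge F\text{ on every history}\}.$$

### 3.3 The Arbitrage Model

Let $S_\theta=p_1\exp(W_\theta-\theta/2)$, where $W$ is a Brownian motion in a filtration that may include independent coin flips. Let $0=\tau_0\le\dots\le\tau_T<\infty$ be stopping times. Time $\theta$ measures accumulated variance, so choosing $\tau$ amounts to choosing the volatility.

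In step $t$, the log spot price $X$ starts at $\ln S_{\tau_{t-1}}$ and moves only when it must in order to keep $S\in\mathcal B(X)$. Thus it rises only when $S=e^{X+h}$ and falls only when $S=e^{X-h}$. The step closes at $p_{t+1}=S_{\tau_t}$.

Before $X$ can change direction, $\ln S$ has to move by $2h$. Hence $X$ consists of finitely many monotone *runs*. We record each run as one swap and denote the resulting random history by $Z_\tau$.

## 4 Optimal Strategy

### 4.1 A Lower Bound on the Cost

We first show that no LP gains in expectation in the arbitrage model.

**Lemma 1.** *For every strategy and every $\tau$, the wealth on $Z_\tau$ satisfies $\mathbb E\,M_{T+1}\le M_1$.*

*Proof.* Fix a step, opening at time $\theta_0$. Let $\theta_1$ be the first time $S$ reaches an edge of the band. For $j\ge1$, let $\theta_{j+1}$ be the first time after $\theta_j$ that it reaches the opposite edge. Truncate these times at the end of the step. Run $j$ takes place during $[\theta_j,\theta_{j+1}]$, and the position $\alpha$ that it meets is known at time $\theta_j$.

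Let $Y_j$ be the value of the LP's tokens at time $\theta_j$, at the price $S_{\theta_j}$. We claim that $(Y_j)$ is a supermartingale. The holdings are constant until $\theta_1$, so consider $j\ge1$ and condition on the past at time $\theta_j$.

Let $\sigma$ be the direction of the run, $q_0=S_{\theta_j}$ and $q_1=S_{\theta_{j+1}}$. Let $q^*$ be the maximum of $S$ during an upward run, or its minimum during a downward run. With $\tilde\alpha(q)=\alpha(\ln q-\sigma h)$, Eq. (1) gives

$$Y_{j+1}-Y_j=\int_{q_0}^{q^*}\tilde\alpha(q)\,dq+\tilde\alpha(q^*)(q_1-q^*).\tag{2}$$

The right side is linear in $\tilde\alpha=\int_0^\infty\mathbf 1\{\tilde\alpha>c\}\,dc$. On the relevant side of $q_0$, each nonzero layer is the indicator of the prices below some level $k$, with or without $k$ itself. Let $H$ be the first time from $\theta_j$ on that $S=k$. For this layer, the right side of (2) equals

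$$S_{H\wedge\theta_{j+1}}-q_0\quad\text{if }\sigma=1,\qquad q_1-S_{H\wedge\theta_{j+1}}\quad\text{if }\sigma=-1,$$

except possibly when $q^*=k\ne q_1$. That event is null, because $S$ crosses a level immediately after reaching it. Both expressions have mean at most zero, by optional stopping for the nonnegative martingale $S$.

We may integrate over the layers. For an upward run they have total weight $a$, and each contributes at least $-q_0$. For a downward run each contributes at least $-k$, and these levels integrate to $\int_0^{q_0}\tilde\alpha\le Y_j$ by (1). This proves the claim.

Since $Y_j\ge0$ and $Y_j=M_{t+1}$ for all large $j$, Fatou's lemma gives $\mathbb E\,M_{t+1}\le\mathbb E\,M_t$. ∎

The proof is unaffected if the LP may also trade at the outside price $S$, for free, between swaps.

### 4.2 The Value Function

Fix a monotone target $F$. For an open state $z$ with spot $x$ and a price $q>0$, let $z\oplus q$ be the state after the shortest swap that brings $q$ into the band. This swap ends at the point of $[\ln q-h,\ln q+h]$ nearest to $x$. If $q\in\mathcal B(x)$, then $z\oplus q=z$, and we write $z|q$ for the state after closing the step at $q$.

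**Lemma 2.** *If $z\preceq z'$ and $q$ lies in the band of $z'$, then $z\oplus q\preceq z'$. Consequently, $z\preceq z'$ implies $z\oplus q\preceq z'\oplus q$ for every $q$.*

*Proof.* The open path of $z'$ visits the points of the open path of $z$ in order, the last being $x$. It ends in $[\ln q-h,\ln q+h]$. By continuity, on the way from $x$ it passes through the point of that interval nearest to $x$. For the second claim, apply the first to $z\preceq z'\oplus q$. ∎

A *scenario from $q$* is a finite rooted tree with transition probabilities and a positive price at each node. The root has price $q$, and the price of each internal node is the mean of its children's prices. Some non-root nodes are *marked*. Every branch has one mark for each step that remains to be closed, and its last mark is at the leaf.

To run a scenario from a state, follow a random branch. At each non-root node, with price $q'$, apply $\oplus\,q'$, and then close the step at $q'$ if the node is marked. Define

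$$U_z(q)=\sup\{\mathbb E\,F(\text{final history}):\text{scenarios from }q\text{ run from }z\}.$$

If $z$ is already a history, put $U_z\equiv F(z)$.

**Lemma 3.** *For every open state $z$:*

1. *$U_z$ is concave, and it is finite everywhere if it is finite somewhere.*
2. *If $z\preceq z'$, then $U_z\le U_{z'}$.*
3. *$U_z(q)=U_{z\oplus q}(q)$ for every $q>0$.*
4. *$U_z(q)\ge U_{z|q}(q)$ for every $q$ in the band.*

*Proof.* Merging the roots of scenarios from $q'$ and $q''$, with weights $\lambda$ and $1-\lambda$, gives a scenario from $\lambda q'+(1-\lambda)q''$. No swap is made at the root, so its value is the same mixture of the two values. This proves concavity. A concave function from $(0,\infty)$ to $[0,\infty]$ that is infinite at one point is infinite at all points.

For part 2, run the same branch from $z$ and $z'$. By Lemma 2 the order is preserved at every node, and $F$ is monotone.

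In part 3, the inequality $\le$ follows from part 2. For $\ge$, take a scenario from $q$ and add a new root of price $q$ above it. Marking the old root proves part 4 in the same way. ∎

When $U_z$ is finite, it is nonnegative and concave on $(0,\infty)$, and hence nondecreasing. Algorithm 1 trades along its one-sided derivatives $\partial_\pm U_z\ge0$. Let $z_1$ be the initial state.

> **Algorithm 1** Value Function Strategy
>
> **Parameters:** a monotone target $F$ and capital $M_1\ge U_{z_1}(p_1)$.
>
> **for** $t=1,\dots,T$, with $z$ denoting the current state:
>
> 1. Open the step with $a=\partial_+U_z(p_t)$ and $b=M_t-ap_t$.
> 2. Before each move of the adversary, with spot $x$ and holdings $(a,b)$, post $\alpha(x)=a$ and
> $$\alpha(y)=\begin{cases}\min\{a,\ \partial_+U_z(e^{y+h})\}&y>x,\\ \max\{a,\ \partial_-U_z(e^{y-h})\}&y<x.\end{cases}$$

**Lemma 4.** *Algorithm 1 is a valid strategy, and $M_{T+1}\ge F$ on every history.*

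*Proof.* Write $\ell(q)=aq+b$. We maintain the invariant

$$\ell(q)\ge U_z(q)\quad\text{for all }q>0.\tag{3}$$

Letting $q\to0$ shows that (3) implies $b\ge0$. The invariant holds when a step opens, by concavity, provided $M_t\ge U_z(p_t)$.

Consider a swap to $y>x$, with new state $z'$ and new line $\ell'$. Put $q_0=e^{x+h}$ and $q_1=e^{y+h}$. For $q\ge q_1$, the states $z\oplus q$ and $z'\oplus q$ differ only by splitting a swap. Parts 2 and 3 of Lemma 3 therefore give

$$U_{z'}=U_z\quad\text{on }[q_1,\infty).\tag{4}$$

In particular, the right tangent to $U_z$ at $q_1$ is also tangent to $U_{z'}$, so it lies above $U_{z'}$ everywhere.

Choose $\bar q\in[q_0,q_1]$ such that $\partial_+U_z\ge a$ on $(q_0,\bar q)$ and $\partial_+U_z\le a$ on $(\bar q,q_1)$. By (1) and (3),

$$\ell'(q_1)=\ell(q_0)+\int_{q_0}^{q_1}\min\{a,\partial_+U_z(q)\}\,dq=\ell(\bar q)+U_z(q_1)-U_z(\bar q)\ge U_z(q_1).$$

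If $\alpha(y)=\partial_+U_z(q_1)$, then $\ell'$ lies above the tangent, and (3) is preserved. Otherwise $\alpha(y)=a<\partial_+U_z(q_1)$, so nothing was traded and $\ell'=\ell$. This line lies above the tangent on $(0,q_1]$ because its slope is smaller. It lies above $U_{z'}$ on $[q_1,\infty)$ by (3) and (4).

A swap to $y<x$ is symmetric. With $q_0=e^{x-h}$ and $q_1=e^{y-h}$, we have $U_{z'}=U_z$ on $(0,q_1]$ and

$$\ell'(q_1)=\ell(q_0)-\int_{q_1}^{q_0}\max\{a,\partial_-U_z(q)\}\,dq\ge U_z(q_1).$$

Either $\ell'$ has the slope of the left tangent at $q_1$, or $\ell'=\ell$ has a larger slope. In both cases $\ell'\ge U_{z'}$, as before.

Since $y$ was arbitrary, $\beta\ge0$ and the position is valid. When the step closes at $q$, we get $M_{t+1}=\ell(q)\ge U_z(q)\ge U_{z|q}(q)$. This is the condition needed to open the next step, and after step $T$ it reads $M_{T+1}\ge F$.

Finally, $U$ is a supremum of Borel functions over countably many Borel sets of parameters, one for each tree shape. It is therefore universally measurable [26, Ch. 7], and so is the strategy. ∎

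### 4.3 The Equivalence

Scenarios may jump. The next lemma shows that jumps do not help the adversary, because replacing a jump by a Brownian path only adds trades.

**Lemma 5.** $U_{z_1}(p_1)\le\sup_\tau\mathbb E\,F(Z_\tau)$.

*Proof.* Fix a scenario from $p_1$. A finitely supported law with mean $q$ is a mixture of laws with mean $q$ on at most two points. Each of these is realized by stopping $S$ at once, or at its exit from an interval. So, using coin flips, we can find increasing finite stopping times at which $S$ visits the prices of a random branch with the correct law. Let $\tau_t$ be the time of the $t$-th mark.

We claim that at every node, the state of the scenario precedes the state of the arbitrage model. Between two nodes the latter only grows in the order $\preceq$. On reaching a node with price $q'$, it has $q'$ in its band, so Lemma 2 carries the claim over. Closing both steps at $q'$ also preserves it.

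Hence the final history of the scenario precedes $Z_\tau$, and the lemma follows because $F$ is monotone. ∎

**Theorem 1.** *For every monotone target $F$,*

$$\operatorname{cost}(F)=\sup_\tau\mathbb E\,F(Z_\tau).$$

*When this value is finite, Algorithm 1 attains it.*

*Proof.* Lemmas 4, 5 and 1 give, in turn,

$$\operatorname{cost}(F)\le U_{z_1}(p_1)\le\sup_\tau\mathbb E\,F(Z_\tau)\le\operatorname{cost}(F).\qquad∎$$

Monotonicity cannot be dropped. The indicator of one fixed history with a reversal inside a step has positive cost, but probability zero under every $\tau$.

Taking $F=e^\Phi$ characterizes all reward bounds that improve with volume.

**Corollary 1.** *Let $\Phi(\rho_1,u_1,\dots,\rho_T,u_T)\in[-\infty,\infty)$ be Borel and nondecreasing in each $u_t$. Some strategy guarantees $G_T\ge\Phi$ if and only if $\mathbb E\,e^\Phi\le1$ in the arbitrage model for every $\tau$.*

The theorem also determines minimax regret, in the style of Shtarkov [27]. Call a strategy *passive* if it keeps one held position through each step, and its allocation per unit of wealth depends only on earlier closing prices. The static strategies of [1] are passive.

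**Corollary 2.** *Let $M^{(n)}_{T+1}$ be the final wealths of countably many passive strategies with unit capital. The minimax regret in total reward against the best of them is*

$$\ln\sup_\tau\mathbb E\sup_nM^{(n)}_{T+1}(Z_\tau).$$

*Proof.* It suffices to show that the closing wealth of a held position is monotone in the path. Let $N^\uparrow(w)$ and $N^\downarrow(w)$ count the upward and downward crossings of $w$. At the closing price $q$, this wealth is

$$aq+b+\int\big[N^\uparrow(w)(e^{w+h}-q)+N^\downarrow(w)(e^hq-e^w)\big]m(w)\,dw,$$

where $(a,b)$ are the opening holdings. Both counts are nondecreasing along $\preceq$ for almost every $w$. If $|w-\ln q|\le h$, both coefficients are nonnegative. Otherwise the two paths end on the same side of $w$, so both counts increase equally, and the sum of the coefficients is positive. ∎

## 5 Static Strategies

### 5.1 A Single Step

Let $T=1$ and $p_1=1$. For $V>0$, let $\theta(V)$ be the time at which the volume in the arbitrage model reaches $V$, and put $R_V=S_{\theta(V)}$. Measured in volume, the spot follows a telegraph process.

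**Lemma 6.** *We have $R_V=\exp\big(\int_0^V\sigma_v\,dv+h\sigma_V\big)$ almost surely, where $(\sigma_v)$ is a Markov chain on $\{\pm1\}$. It starts at $+1$ with probability $1/(1+e^h)$, and leaves $+1$ and $-1$ at the respective rates*

$$\lambda_+=\frac1{1-e^{-2h}},\qquad\lambda_-=\frac1{e^{2h}-1}.$$

*Proof.* Let $\sigma_v$ be the direction of the run in progress at volume $v$. The formula holds because $S$ is at the edge of the band whenever $X$ moves. The martingale $S$ reaches $e^h$ before $e^{-h}$ with probability $1/(1+e^h)$.

By scale invariance and the strong Markov property, the run lengths are independent given the first direction, and each is memoryless. Consider an upward run that has just reached a new maximum, scaled to $1$. The probability that it ends within volume $\epsilon$ lies between the probabilities of reaching $e^{-2h}$ and $e^{\epsilon-2h}$ before $e^\epsilon$. By optional stopping, both are $\lambda_+\epsilon+o(\epsilon)$. The same computation gives $\lambda_-$. ∎

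**Theorem 2.** *Let $f\ge0$ be a Borel function on $(0,\infty)$ whose least concave majorant $\hat f$ is finite. The least capital that guarantees $M_2\ge f(p_2)$ whenever $V_1\ge V$ is exactly $\mathbb E\,\hat f(R_V)$.*

*Proof.* By Theorem 1, the capital is $\sup_\tau\mathbb E[f(S_\tau)\mathbf 1\{\tau\ge\theta(V)\}]$. This is at most $\mathbb E\,\hat f(R_V)$, since $\hat f(S)$ is a nonnegative supermartingale.

Conversely, $R_V$ lies in a compact subinterval of $(0,\infty)$. On this interval, approximate $\hat f$ by its interpolation on a fine grid, and approximate each grid value by a convex combination of values of $f$. This gives a finite set $D$ such that the concave envelope of $f|_D$ is at least $\hat f-\epsilon$ on the interval. After $\theta(V)$, stop when $S$ first reaches a point of $D$ where this envelope equals $f$. The envelope is linear between such points, so the expected payoff is at least $\mathbb E\,\hat f(R_V)-\epsilon$. ∎

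The same arguments apply from an intermediate state, and make Algorithm 1 explicit. If the spot is $x$ and the missing volume is $v$, then for $\sigma=\operatorname{sgn}(y-x)$,

$$U_z(e^{y+\sigma h})=\mathbb E\big[\hat f\big(e^yR_{(v-|y-x|)^+}\big)\,\big|\,\sigma_0=\sigma\big],\qquad R_0=e^{h\sigma_0}.$$

Thus the LP needs only the spot price and a volume counter.

For small fees, the price in Theorem 2 is close to the Black–Scholes price with total variance $2hV\approx8\gamma u$.

**Lemma 7.** *Let $s=2hV$, and assume $s\le1$ and $h\le V$. Then*

$$\mathbb E\,|\ln R_V-\ln S_s|=O\big(\sqrt s\,(h/V)^{1/4}\big).$$

*Proof.* Let $D=\ln S-X\in[-h,h]$ and $\theta^*=\theta(V)$. Since $D\,dX=h|dX|$, Itô's formula for $D^2$ gives

$$\theta^*-s=D_{\theta^*}^2+\int_0^{\theta^*}D\,d\theta-2\int_0^{\theta^*}D\,dW.$$

Applying the formula at $\theta^*\wedge n$ and letting $n\to\infty$ gives $(1-h)\mathbb E\,\theta^*\le s+h^2$, so $\mathbb E\,\theta^*\le3s$. Hence

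$$\mathbb E|\theta^*-s|\le h^2+3hs+2h\sqrt{3s}\le8h\sqrt s.$$

By the Itô isometry, $\mathbb E|\ln S_{\theta^*}-\ln S_s|\le(8h\sqrt s)^{1/2}+4h\sqrt s$. The lemma follows because $h/\sqrt s=\sqrt{h/(2V)}$. ∎

For example, the covered call $\min\{p_2,1\}$ costs $1$ without a volume condition. If it is due only after volume $V$, with $h\ll V\ll1/h$, it costs $1-(1+o(1))\sqrt{hV/\pi}$. The difference is the option premium, and the fees pay it on every path.

### 5.2 Many Steps

We now return to the problem of [1]. Let $\mathcal H(V,P)$ be the set of histories with

$$V_t\ge V\ \text{ for all }t,\qquad\frac1T\sum_{t=1}^T|\rho_t|\le P.$$

Let $G_T^*(V,P)$ be the largest total reward that can be guaranteed on this set. Write $\xi_V=(\ln R_V)^-$.

**Theorem 3.** *For all $T$, $V>0$ and $P\ge0$, if $\xi^{(1)},\dots,\xi^{(T)}$ are independent copies of $\xi_V$, then*

$$G_T^*(V,P)=-\ln\mathbb E\exp\Big(-\big(\xi^{(1)}+\dots+\xi^{(T)}-TP\big)^+\Big).$$

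*Proof.* For $c\in\mathbb R$, put

$$\phi_t(c)=\mathbb E\min\{1,e^{c-\xi^{(t)}-\dots-\xi^{(T)}}\},\qquad\phi_{T+1}(c)=\min\{1,e^c\}.$$

Then $\phi_t(c)=\mathbb E\,\phi_{t+1}(c-\xi_V)$. We must show that the indicator of $\mathcal H(V,P)$ costs $\phi_1(TP)$.

Let $c_1=TP$ and $c_{t+1}=c_t-\rho_t^-$. The function $q\mapsto\phi_{t+1}(c_t-(\ln q)^-)$ is an average of functions of the form $\min\{1,C\min\{q,1\}\}$, so it is concave. By Theorem 2, capital $\phi_t(c_t)$ guarantees wealth $\phi_{t+1}(c_{t+1})$ whenever $V_t\ge V$. On $\mathcal H(V,P)$ we have $c_{T+1}\ge0$, so the final wealth is at least $1$.

For the converse, consider the arbitrage model. In step $t$, wait for volume $V$, and then close as soon as the log price change lies in $[-c_t,0]$. Say the log price change at volume $V$ is $\ln R$, and let $\xi=(\ln R)^-$. There are three cases.

- If $\ln R>0$, the step almost surely closes with $\rho_t=0$, since $S\to0$.
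- If $-c_t\le\ln R\le0$, it closes immediately.
- If $\ln R<-c_t$, it closes with probability $e^{c_t-\xi}$, and then $\rho_t=-c_t$.

So the step closes with probability $e^{-(\xi-c_t)^+}$ and leaves $c_{t+1}=(c_t-\xi)^+$. From the definition of $\phi_{t+1}$,

$$e^{-(\xi-c)^+}\phi_{t+1}\big((c-\xi)^+\big)=\phi_{t+1}(c-\xi).$$

By backward induction, all steps close with probability $\phi_1(TP)$, and in that case the history lies in $\mathcal H(V,P)$. Truncate the closing times at $n$, apply Lemma 1, and let $n\to\infty$. ∎

The optimal growth rate is attained by repeating one simple strategy. For $\kappa\in[0,1]$, the *$(V,\kappa)$-static strategy* spends all its wealth in each step on the concave payoff $\min\{p_{t+1}/p_t,1\}^\kappa$, using Theorem 2. Whenever $V_t\ge V$,

$$r_t\ge\Lambda(V,\kappa)-\kappa\rho_t^-,\qquad\text{where }\Lambda(V,\kappa)=-\ln\mathbb E\,e^{-\kappa\xi_V}.\tag{5}$$

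Define $\Gamma(V,P)=\max_{\kappa\in[0,1]}\{\Lambda(V,\kappa)-\kappa P\}$.

**Corollary 3.** *We have $G_T^*\ge T\,\Gamma(V,P)$ and $G_T^*/T\to\Gamma(V,P)$. If $P<\mathbb E\,\xi_V$ then $\Gamma(V,P)>0$, and if $P>\mathbb E\,\xi_V$ then $G_T^*\to0$. As $P\to0$ and $\gamma/P\to0$, the critical relative volume is*

$$u^*=(1+o(1))\,\frac\pi4\cdot\frac{P^2}\gamma.$$

*Proof.* The inequality follows from (5). Let $J$ be the Cramér rate function of the bounded variable $\xi_V$. By Theorem 3, Cramér's theorem and Varadhan's lemma [28],

$$\frac{G_T^*}T\to\min_y\max_{\kappa\in[0,1]}\{J(y)+\kappa(y-P)\}.$$

Since $J$ is convex, we may exchange the minimum and the maximum. Then $\min_y\{J(y)+\kappa y\}=\Lambda(V,\kappa)$ gives the limit.

The derivative of $\Lambda(V,\kappa)-\kappa P$ at $\kappa=0$ is $\mathbb E\,\xi_V-P$, which proves the claim for $P<\mathbb E\,\xi_V$. The claim for $P>\mathbb E\,\xi_V$ follows from Theorem 3 and the law of large numbers.

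Finally, Lemma 7 gives

$$\mathbb E\,\xi_V=\sqrt{hV/\pi}\,\Big(1+O\big(\sqrt{hV}+(h/V)^{1/4}\big)\Big).$$

The error vanishes when $V$ is of order $P^2/h$. Since $G_T^*$ is nondecreasing in $V$, the critical volume is $(1+o(1))\pi P^2/h$. ∎

## 6 Adaptive Strategy

The best static strategy depends on $V$ and $P$, which the LP does not know. We therefore divide the initial capital among many of them. For integers $i\ge1$ and $0\le j\le T$, give the fraction $1/(i(i+1)(T+1))$ to the $(i/T,j/T)$-static strategy, and post the sum of their positions. This is exponential weights with learning rate $1$.

**Theorem 4.** *Simultaneously for all $V\ge1/T$ and $P\ge0$, on every history in $\mathcal H(V,P)$ this strategy has*

$$G_T\ge T\,\Gamma(V,P)-\ln\big((T+1)(TV+1)^2\big)-P-3.$$

*Proof.* Let $V'\le V$. By Lemma 6, $\xi_V-\xi_{V'}$ is at most $V-V'$, plus $2h$ if the direction changes between $V'$ and $V$. Given the chain up to $V'$, a change has probability at most $\lambda_+(V-V')$, and $2h\lambda_+\le1+2h\le2$. Jensen's inequality, applied conditionally, gives

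$$\Lambda(V,\kappa)\le\Lambda(V',\kappa)+3(V-V').$$

Let $\kappa$ attain $\Gamma(V,P)$, and take $i=\lfloor TV\rfloor$ and $j=\lceil T\kappa\rceil$. Since $\Lambda$ is nondecreasing in $\kappa$, Eq. (5) shows that this static strategy earns at least $T\,\Gamma(V,P)-3-P$. The other accounts are nonnegative, so the mixture loses at most $\ln(i(i+1)(T+1))$ relative to it. ∎

## 7 Gas

We now restrict the LP to held positions. To change one, it makes a *re-investment*: between two swaps, it withdraws its funds, rebalances at the spot price, and opens a new held position. Each re-investment multiplies its wealth by $e^{-g}$. The charge $g\ge h$ covers both gas and the fee on rebalancing.

Since $g\ge h$, a re-investment cannot increase the LP's value at any price in the band. Hence Lemma 1 still holds, and so does the upper bound on the reward in Theorem 3.

### 7.1 One Re-investment per Step

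With exact fees, the adversary can spread the volume over prices where a fixed position earns little.

**Theorem 5.** *Let $0<y\le1$ and $15h(1+V/y)\le P\le1$. Even without charges, every strategy that keeps one held position through each step has $G_T\le\ln2$ on some history in $\mathcal H(V,P)$. In this history, the log spot price never rises more than $y$ above its value at the opening of the step.*

*Proof.* Scale so that the step opens at $x=0$, with $a$ units of A. The adversary makes $\lceil V/(2y)\rceil$ round trips between $0$ and $y$. It then swaps to $-\zeta$ and closes at the spot price, where $\zeta$ is exponential with mean $P/2$.

Since $\int_0^ym\le a$, each round trip pays fees worth at most $(e^h-1)(e+1)a\le5ha$ at the closing price. Together they are worth at most $5h(1+V/y)a\le aP/3$. Meanwhile the $a$ units of A lose $aP/(2+P)\ge aP/3$ in expectation.

In the last swap, a unit of A bought at level $w<0$ costs $e^{w-h}$. By memorylessness, its expected closing value is $e^w/(1+P/2)\le e^{w-h}$.

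Thus, with independent steps, $\mathbb E\,M_{T+1}\le M_1$. By Markov's inequality, the history lies in $\mathcal H(V,P)$ with probability at least $\frac12$. So some history in this set has $M_{T+1}\le2M_1$. ∎

Taking $y=1$ and $P\ge30h$, such strategies need $u=\Omega(P/\gamma)$ to guarantee growth. This is the order that [1] obtains for Uniswap v2. Their assumption on partial fees is therefore essential for reaching $P^2/\gamma$ with one position per step.

### 7.2 A Bounded Number of Re-investments

We now show that the LP need not react to every swap. Fix a step and choose units so that it opens at price $1$. Let $n_\nu$ be the centered normal density with variance $\nu$, and let

$$C_\nu(q)=\mathbb E\min\{qe^{W_\nu-\nu/2},1\}$$

be the Black–Scholes value of a covered call. Direct differentiation gives

$$-\partial_x\big[C_\nu'(e^x)\big]=n_\nu(x+\tfrac\nu2),\qquad-\partial_\nu C_\nu(e^x)=\tfrac12n_\nu(x-\tfrac\nu2)=\tfrac12e^xn_\nu(x+\tfrac\nu2).$$

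By *the position $C_\nu$* we mean the held position with density $m(w)=n_\nu(w+\nu/2)$. The value of its locked tokens is the tangent to $C_\nu$ at the spot price, so it is at least $C_\nu(q)$ at every price $q$.

The LP's remaining tokens, including fees, form a *reserve*. Decreasing $\nu$ narrows the position and draws on the reserve. The cost of narrowing and the rate of fee income are both nearly proportional to $n_\nu(x)$. Algorithm 2 narrows only when this quantity is below a threshold, and it raises the threshold as volume accumulates.

> **Algorithm 2** Narrowing Strategy (one step, scaled to the LP's wealth)
>
> **Parameters:** $\varepsilon$, $s=2hV$, $\nu_k=2^{-k}(1-5\varepsilon)s$, $\eta_k=2^{k/4}\varepsilon$, $K_k=\lceil\eta_k^{-2}\rceil$, $k^*=\lceil\log_2\varepsilon^{-2}\rceil$.
>
> **Initialize:** $\nu\leftarrow\nu_0$. Open the position $C_\nu$ with a reserve of $13\varepsilon\sqrt s$ units of B.
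>
> 1. **for** phases $k=0,\dots,k^*-1$, set $Q\leftarrow0$, $\delta=\nu_k/(2K_k)$, $\psi=\eta_k\nu_k^{3/2}$, and **while** $\nu>\nu_{k+1}$:
>    - if $Q\ge\psi\,n_\nu(x)$, decrease both $\nu$ and $Q$ by $\delta$, and re-invest in $C_\nu$;
>    - otherwise wait for a swap, from $x$ to $y$. If $|y|>\sqrt s/\varepsilon$, re-invest in $C_{\nu_{k^*}}$ and go to line 2. If not, add $2h|y-x|$ to $Q$.
> 2. Hold $C_{\nu_{k^*}}$ until the step closes.

**Theorem 6.** *Let $\varepsilon\le\frac1{10}$, $2hV\le\varepsilon^2$ and $h/V\le\varepsilon^9/512$. Algorithm 2 makes at most $7\varepsilon^{-2}$ re-investments, and whenever $V_t\ge V$,*

$$r_t\ge(1-O(\varepsilon))\sqrt{hV/\pi}-\rho_t^--7g\,\varepsilon^{-2}.$$

*Proof.* For $k<k^*$ we have $\eta_k\le\sqrt\varepsilon$, so $K_k\le2\eta_k^{-2}$. Counting the opening and a possible early exit, there are at most $2+2\varepsilon^{-2}\sum_k2^{-k/2}\le7\varepsilon^{-2}$ re-investments. Each charge scales the position and the reserve by $e^{-g}$, so it remains to prove the bound without charges.

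*The algorithm reaches line 2.* Fix a phase and write $\eta=\eta_k$. A swap that does not cause an early exit adds to $Q$ an amount

$$\Delta\le\frac{4h\sqrt s}\varepsilon\le\frac{\varepsilon^{7/2}s}8\le\frac{\eta^3\nu_k}4\le\eta\delta.$$

During the phase $n_\nu\le\nu_k^{-1/2}$. So $Q\le\eta\nu_k$ before each swap, and $Q\le2\eta\nu_k$ always. The amounts $\Delta$ of the phase sum to $Q+\nu_k-\nu\le\nu_k/2+2\eta\nu_k$. Over all phases they sum to less than $(1+5\varepsilon)\nu_0<s$. Thus line 2 is reached if $2hV_t\ge s$.

*The reserve never runs out.* Let $Y$ be the total number of tokens, of both kinds, in the reserve. At a price $q$ they are worth at least $Y\min\{q,1\}$. We use the bounds $|n_\nu'|\le1/(4\nu)$ and $n_\nu(x)\le1/(4|x|)$.

By Section 2.1, crossing $dw$ in either direction increases $Y$ by at least

$$h\,n_\nu(|w|+\tfrac\nu2)\,dw\ge h\big(n_\nu(w)-\tfrac18\big)\,dw.\tag{6}$$

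At a re-investment we keep the reserve in the cheaper token. Moving from $\nu$ to $\nu'<\nu$ then decreases $Y$ by at most

$$\frac{C_{\nu'}(e^x)-C_\nu(e^x)}{\min\{e^x,1\}}=\frac12\int_{\nu'}^\nu n_\mu(|x|-\tfrac\mu2)\,d\mu\le\frac12\int_{\nu'}^\nu\big(n_\mu(x)+\tfrac18\big)\,d\mu.\tag{7}$$

We apply (6) only to swaps that are added to $Q$; other swaps cannot decrease $Y$. The terms $\frac18$ in (6) and (7) then cost at most $s/8\le\varepsilon\sqrt s/8$ in total, and we omit them from now on. By (7), an early exit costs at most another $\varepsilon\sqrt s/8$.

Within a phase, consider the potential $\Psi=Y-Q^2/(4\psi)$. Note that $\delta\le\eta^2\nu_k/2$. There are three kinds of events.

1. *A re-investment.* Here $n_\nu(x)\le Q/\psi$. For $\mu\in[\nu-\delta,\nu]$, we have $n_\mu(x)\le\sqrt{\nu/\mu}\,n_\nu(x)\le n_\nu(x)+\delta\nu_k^{-3/2}$. So $Y$ falls by at most $\delta Q/(2\psi)+\delta^2/(2\psi)$, and $\Psi$ falls by at most $\delta^2/\psi$. These events cost at most $K_k\delta^2/\psi\le\eta\sqrt{\nu_k}/4$.

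2. *A swap that triggers no re-investment.* Here $n_\nu\ge Q/\psi$ at both ends of the swap, with $Q$ taken before the swap. As $n_\nu$ is unimodal, this holds all along the swap. So $Y$ rises by at least $\Delta Q/(2\psi)$, and $\Psi$ falls by at most $\Delta^2/(4\psi)$. These events cost at most $3\nu_k\delta/(4\psi)\le\eta\sqrt{\nu_k}/2$.

3. *A swap that triggers a re-investment.* Since $Q+\Delta\le2\eta\nu_k$, the potential falls by at most $\Delta\nu_k^{-1/2}$. There are at most $K_k$ such swaps, and they cost at most $K_k\eta\delta\nu_k^{-1/2}=\eta\sqrt{\nu_k}/2$.

We have $Y\ge\Psi$, with equality at the start of the phase. So during phase $k$, the reserve never drops more than $2\eta_k\sqrt{\nu_k}\le2\varepsilon\sqrt s\,2^{-k/4}$ below its starting size. All the losses together are less than the initial reserve $13\varepsilon\sqrt s$.

*The reward.* We have $1-\sqrt{\nu/(2\pi)}\le C_\nu(1)\le1-\sqrt{\nu/(2\pi)}+O(\nu^{3/2})$. The initial capital is therefore

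$$C_{\nu_0}(1)+13\varepsilon\sqrt s\le1-(1-O(\varepsilon))\sqrt{s/(2\pi)}.$$

Since $C_\nu$ is concave, nonnegative and nondecreasing, $C_\nu(q)\ge C_\nu(1)\min\{q,1\}$. As $\nu_{k^*}\le\varepsilon^2s$, the closing wealth is at least $(1-\varepsilon\sqrt s)e^{-\rho_t^-}$. Taking logarithms completes the proof. ∎

Applying Theorem 6 with a sufficiently small multiple of $\varepsilon$, and Corollary 3 for the converse, shows that the threshold survives gas.

**Corollary 4.** *Fix $\varepsilon\in(0,1)$, and let $P$ and $g/P$ be sufficiently small. For $u=(1+\varepsilon)\frac\pi4P^2/\gamma$, a strategy with $O(\varepsilon^{-2})$ re-investments per step guarantees $G_T=\Omega(\varepsilon TP)$ on $\mathcal H(4u,P)$, net of all charges. For $u=(1-\varepsilon)\frac\pi4P^2/\gamma$, no strategy guarantees more than $o(1)$ as $T\to\infty$.*

## 8 Conclusions

For targets that do not decrease with trading, adversarial liquidity provision has exactly the value of an optimal stopping problem in the Black–Scholes arbitrage model (Theorem 1). An expectation bound that holds there for all stopping times yields a strategy that works on every path, and every pathwise guarantee of this type arises in this way. We used this to price payoffs on the volume clock and to find the optimal reward with exact fees. We also showed that the resulting volume threshold can be approached with a bounded number of re-investments.

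The exact results assume arbitrarily fine ticks, free rebalancing between steps, and free adjustments between swaps. Our treatment of gas is asymptotic and covers only the covered call, and it still lets the LP act between any two swaps it chooses. We do not know whether $\varepsilon^{-2}$ re-investments are necessary. It also remains to find the exact cost of a general target when the LP can act only once per block.
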